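\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{sectsty}\sectionfont{\normalsize}\subsectionfont{\normalsize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\pp}{{\mathbf p}}
\newcommand{\qq}{{\mathbf q}}
\newcommand{\uu}{{\mathbf u}}
\newcommand{\ff}{{\mathbf f}}
\newcommand{\XX}{{\mathbf X}}
\newcommand{\Var}{{\rm Var}}

\begin{document}

\title{A Sharp Spectral Bound for Finite Queues with Time-Dependent Rates\\ and Applications to Control and Economics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekstr\"om, Garoni, Jozefiak and Perla diagonalized the generator of the M/M/1/$K$ queue through the theory of tau matrices. Their formulas show that, for a given total rate, the balanced queue has the smallest spectral gap. We prove that this extremal property survives when the rates vary arbitrarily in time. Precisely, consider a continuous-time birth--death chain on $n\ge3$ states whose birth rates are nonincreasing and whose death rates are nondecreasing in the state. If it starts from a fixed state or from a positive log-concave law, then its law at every time satisfies the Poincar\'e inequality of the uniform law, with harmonic-mean weights and the optimal constant $1/(1-\cos(\pi/n))$. The law itself need not stay log-concave. As a consequence, every unbalanced steady state can be reached exactly in finite time by varying the rates, but the balanced one cannot be reached from any other steady state; we determine the best exponential rate at which it can be approached. For reflected diffusions on an interval with nonincreasing drift and piecewise smooth coefficients, we extend the bound to the whole spectrum in the sense of log-majorization. Applications to merging of queues and to wealth dynamics with independent assets are given.
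\end{abstract}

\section{Introduction}
For $n\ge3$ and $\lambda,\mu>0$, the M/M/1/$K$ queue on the states $0,\ldots,n-1$ has the generator
\[ Q_{n,\lambda,\mu}=\begin{bmatrix}
-\lambda & \lambda & & & \\
\mu & -\lambda-\mu & \lambda & & \\
& \ddots & \ddots & \ddots & \\
& & \mu & -\lambda-\mu & \lambda \\
& & & \mu & -\mu
\end{bmatrix}. \]
Let $T_{n,\varepsilon,\varphi}$ be the tridiagonal matrix with diagonal $(\varepsilon,0,\ldots,0,\varphi)$ and with ones next to the diagonal. Ekstr\"om, Garoni, Jozefiak and Perla \cite[Section~6.1]{EGJP} reduce $Q_{n,\lambda,\mu}$ to a matrix of this type with $\varepsilon\varphi=1$. They obtain the steady state $\pp_{\lambda,\mu}\propto[(\lambda/\mu)^i]_{i=0}^{n-1}$ and the nonzero eigenvalues
\begin{equation}\label{nu}
\nu_k=-\lambda-\mu+2\sqrt{\lambda\mu}\cos\frac{k\pi}n,\qquad k=1,\ldots,n-1.
\end{equation}
They then use $\nu_1$ to measure how fast a wealth distribution adjusts after a change in the parameters. For fixed $\lambda+\mu$, the gap $|\nu_1|$ is smallest for the balanced queue $\lambda=\mu$, whose steady state is the uniform vector $\uu$.

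The second eigenvalue can be read off from the distribution alone. For a positive probability vector $\pp$, let $G(\pp)$ be the generator that jumps from $i$ to a neighbor $j=i\pm1$ at rate $p_j/(p_i+p_j)$; this is Barker's dynamics \cite{Barker}. Write its second largest eigenvalue as $\kappa(\pp)-1$. Since $G(\pp_{\lambda,\mu})=Q_{n,\lambda,\mu}/(\lambda+\mu)$, formula \eqref{nu} gives
\[ \kappa(\pp_{\lambda,\mu})=\frac{2\sqrt{\lambda\mu}}{\lambda+\mu}\cos\frac\pi n\le\cos\frac\pi n=\kappa(\uu). \]
Now let the rates change in time, as they do under a sequence of policy changes. The law $\pp(t)$ is then far from every steady state in general, and it may be multimodal. \emph{Can a suitable history of rates produce a law with $\kappa(\pp(t))>\cos(\pi/n)$, that is, a worse bottleneck than any constant choice of rates can produce?} We show that it cannot, if the queue starts from a steady state or from a fixed state.

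For log-concave laws the bound on $\kappa$ is elementary. It is the discrete counterpart of the one-dimensional lemma of Payne and Weinberger \cite{PW}. However, log-concavity is destroyed by the evolution. Most of the related literature on time-dependent rates concerns the speed at which two solutions merge. Zeifman and coauthors \cite{Zeifman} bound it in weighted $\ell^1$ norms by means of the logarithmic norm. For merging in the relative sense, the method of \cite{DLM,SZ} requires a spectral gap with respect to the unknown law $\pp(t)$. This gap is usually obtained from a stability assumption \cite{SZ} or from monotonicity of the environment in time \cite{Moumeni}. For the discrete-time queue, \cite[Theorem~4.4]{SZ} covers drifts that keep the same sign and stay away from zero. Functional inequalities for birth--death chains with monotone rates that are constant in time are found in \cite{CMS,CJ}. Klartag and Putterman \cite{KP} follow the spectrum of a log-concave measure along the free heat flow, and our strategy of differentiating an eigenvalue along the evolution is close to theirs. To our knowledge, no optimal bound valid for all histories was known, and the question above has not been considered.

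The paper is organized as follows.
\begin{itemize}[nolistsep,leftmargin=*]
\item In Section~\ref{sec:basic}, we identify $\kappa(\pp)$ with the largest eigenvalue of a tridiagonal matrix and with an optimal Poincar\'e constant.
\item In Section~\ref{sec:main}, we prove the main result, Theorem~\ref{main}. The condition $\kappa(\pp)\le\cos(\pi/n)$ is preserved by all time-dependent rates that are monotone in the state, and so is the strict inequality.
\item In Section~\ref{sec:cont}, we treat reflected diffusions on $[0,1]$ with nonincreasing drift and piecewise smooth coefficients. Theorem~\ref{cont} controls all the eigenvalues.
\item In Section~\ref{sec:app}, we give applications. These include a merging estimate that needs no stability assumption (Theorem~\ref{merge}), the determination of the steady states that can be reached in finite time (Theorem~\ref{reach}), and the optimal speed of approach to the balanced steady state (Theorem~\ref{speed}).
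\item In Section~\ref{sec:conc}, we summarize and list open problems.
\end{itemize}

\section{Basic Properties of $\boldsymbol{\kappa(\pp)}$}\label{sec:basic}
Throughout, $n\ge3$ and $c_n=\cos(\pi/n)$. For a positive vector $\pp=(p_0,\ldots,p_{n-1})$ and $i=1,\ldots,n-1$, set
\[ h_i=\frac{p_{i-1}p_i}{p_{i-1}+p_i},\qquad\xi_i=\frac{p_{i-1}-p_i}{p_{i-1}+p_i}\in(-1,1), \]
so that
\begin{equation}\label{h}
2h_i=(1-\xi_i)p_{i-1}=(1+\xi_i)p_i=\sqrt{1-\xi_i^2}\,\sqrt{p_{i-1}p_i}.
\end{equation}
Let $S(\pp)$ be the symmetric tridiagonal matrix of size $n-1$ with zero diagonal and with
\begin{equation}\label{S}
S_{i,i+1}=\frac{\sqrt{h_ih_{i+1}}}{p_i}=\frac12\sqrt{(1+\xi_i)(1-\xi_{i+1})},\qquad i=1,\ldots,n-2.
\end{equation}
In particular, $2S(\uu)=T_{n-1,0,0}$, whose largest eigenvalue is $2c_n$.

If a probability vector $\pp$ has zero entries, we define $\kappa(\pp)$ as the lower limit of $\kappa(\qq)$ as $\qq\to\pp$ through positive probability vectors, and we extend $h_i$ by continuity. We put $C(\pp)=1/(1-\kappa(\pp))$ and $C_n=C(\uu)=1/(1-c_n)$.

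\begin{theorem}\label{basic}
Let $\pp$ be a probability vector.
\begin{enumerate}[leftmargin=*,nolistsep]
\item If $\pp$ is positive, then $\kappa(\pp)$ is the largest eigenvalue of $S(\pp)$. It lies in $(0,1)$, is simple, has a positive eigenvector, and depends smoothly on $\pp$.
\item If $\kappa(\pp)<1$, then for all $\ff\in\mathbb R^n$
\begin{equation}\label{poinc}
\Var_\pp(\ff)\le C(\pp)\sum_{i=1}^{n-1}h_i(f_i-f_{i-1})^2.
\end{equation}
If $\pp$ is positive, the constant is optimal.
\item If $\pp$ is positive and log-concave, i.e., $p_i^2\ge p_{i-1}p_{i+1}$ for $i=1,\ldots,n-2$, then $\kappa(\pp)\le c_n$, with equality only for $\pp=\uu$.
\item If $\pp$ is a point mass, then $\kappa(\pp)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\nabla$ be the $(n-1)\times n$ matrix with $(\nabla\ff)_i=f_i-f_{i-1}$, and let $P={\rm diag}(p_i)$, $H={\rm diag}(h_i)$, $Z=H^{1/2}\nabla P^{-1/2}$. Then $-G(\pp)=P^{-1}\nabla^\top H\nabla$ is similar to $Z^\top Z$, while $ZZ^\top=I-S(\pp)$. Since $Z$ has rank $n-1$, the eigenvalues of $G(\pp)$ are $0$ and those of $S(\pp)-I$, and the latter are negative. The rest follows from the Perron--Frobenius theorem.

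2. For positive $\pp$, this is the variational characterization of the smallest nonzero eigenvalue of $P^{-1}\nabla^\top H\nabla$. The general case follows by passing to the limit.

3. Log-concavity means $\xi_1\le\cdots\le\xi_{n-1}$. Hence $(1+\xi_i)(1-\xi_{i+1})\le1-\xi_i^2\le1$, with equality throughout only if $\xi_i=\xi_{i+1}=0$. Thus $S(\pp)\le S(\uu)$ entrywise, and $S(\pp)\ne S(\uu)$ unless $\pp=\uu$. The Perron root of an irreducible matrix is strictly increasing in the entries.

4. Approximate the point mass at $k$ by $q_i\propto\eta^{|i-k|}$ with $\eta\to0$. Then $\xi_i\to-1$ for $i\le k$ and $\xi_i\to1$ for $i>k$, so $S(\qq)\to0$.
\end{proof}

\section{Evolution of $\boldsymbol{\kappa(\pp)}$ under Time-Dependent Rates}\label{sec:main}
Consider a chain on $0,\ldots,n-1$ that jumps from $i$ to $i+1$ at rate $\lambda_i(t)$ and from $i$ to $i-1$ at rate $\mu_i(t)$. The rates are deterministic, measurable and locally bounded functions of $t\ge0$. We call them \emph{monotone} if, for all $t$,
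\begin{equation}\label{mono}
\lambda_0(t)\ge\cdots\ge\lambda_{n-2}(t)\ge0,\qquad0\le\mu_1(t)\le\cdots\le\mu_{n-1}(t).
\end{equation}
No condition is imposed on how the rates vary in time. Every pair of state-independent rates $\lambda(t),\mu(t)\ge0$ is monotone. So are the rates of the usual multiserver queues with balking and abandonment. Some restriction is needed, because every positive vector is the steady state of some birth--death chain.

The law $\pp(t)$ of the chain solves
\begin{equation}\label{ode}
\dot p_j=J_j-J_{j+1},\qquad J_i=\lambda_{i-1}p_{i-1}-\mu_ip_i\quad(1\le i\le n-1),\qquad J_0=J_n=0.
\end{equation}
A solution that is positive at some time stays positive afterwards. We use the notation
\[ m(t)=\Bigl(\sqrt{\lambda_{n-2}(t)}+\sqrt{\mu_1(t)}\Bigr)^2,\qquad\Theta(t)=\int_0^t\bigl(\lambda_0(s)+\mu_{n-1}(s)\bigr)\dd s. \]
The first lemma is an exact formula for the derivative of $\kappa$. The second bounds this derivative by means of the Perron vector of $T_{n-1,0,0}$.

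\begin{lemma}\label{ident}
Let $\pp(t)$ be a positive solution of \eqref{ode}, let $\kappa=\kappa(\pp(t))$, and let $(\psi_1,\ldots,\psi_{n-1})$ be the positive unit eigenvector of $S(\pp(t))$. Put $y_i=\sqrt{h_i}\,\psi_i$, $g_i=y_i/h_i$ and $y_0=y_n=0$. Then, for almost every $t$,
\begin{equation}\label{id}
\frac{\dot\kappa}{1-\kappa^2}=\sum_{i=1}^{n-1}\lambda_{i-1}\bigl(2g_iy_{i-1}-\kappa p_{i-1}g_i^2\bigr)+\sum_{i=1}^{n-1}\mu_i\bigl(2g_iy_{i+1}-\kappa p_ig_i^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
In the variables $y_i$, the Rayleigh quotient of $S(\pp)$ is
\[ \frac{\sum_{j=0}^{n-1}2y_jy_{j+1}/p_j}{\sum_{j=0}^{n-1}(y_j^2+y_{j+1}^2)/p_j}. \]
At the eigenvector, it is stationary and its denominator equals $1$. Therefore
\[ e_j:=\frac{\partial\kappa}{\partial p_j}=\frac{\kappa(y_j^2+y_{j+1}^2)-2y_jy_{j+1}}{p_j^2},\qquad\dot\kappa=\sum_{i=1}^{n-1}J_i(e_i-e_{i-1}). \]
Fix $i$ and put
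\[ a_+=\frac{y_i}{p_i},\qquad a_-=\frac{y_i}{p_{i-1}},\qquad A_+=\frac{y_{i+1}}{p_i},\qquad A_-=\frac{y_{i-1}}{p_{i-1}}. \]
Then $a_++a_-=g_i$, and the $i$th eigenvalue equation reads $A_++A_-=\kappa g_i$. Hence
\begin{align*}
e_i-e_{i-1}&=\kappa(a_+^2-a_-^2)+\kappa(A_+^2-A_-^2)-2(a_+A_+-a_-A_-)\\
&=\kappa g_i(a_+-a_-)+\kappa^2g_i(A_+-A_-)-g_i(A_+-A_-)-\kappa g_i(a_+-a_-)\\
&=(1-\kappa^2)g_i(A_--A_+).
\end{align*}
To obtain \eqref{id}, write $A_--A_+=2A_--\kappa g_i$ in the term of $J_i$ that contains $\lambda_{i-1}$, and write $A_+-A_-=2A_+-\kappa g_i$ in the term that contains $\mu_i$.
\end{proof}

\begin{lemma}\label{key}
In the setting of Lemma~\ref{ident}, suppose that the rates are monotone. Let $\delta=c_n-\kappa$ and $s_i=\sin(i\pi/n)$. Then, for almost every $t$,
\begin{equation}\label{keyineq}
\frac{\dot\kappa}{1-\kappa^2}\le\sum_{i=1}^{n-1}\frac{2\lambda_{i-1}\psi_i^2}{1-\xi_i}\Bigl(\delta-\frac{s_{i+1}}{2s_i}\xi_i^2\Bigr)+\sum_{i=1}^{n-1}\frac{2\mu_i\psi_i^2}{1+\xi_i}\Bigl(\delta-\frac{s_{i-1}}{2s_i}\xi_i^2\Bigr).
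\end{equation}
\end{lemma}
\begin{proof}
Reversing the order of the states exchanges the two sums in \eqref{id}, and also the two sums in \eqref{keyineq}. It is therefore enough to treat the first one. Let $z_i=g_i\sqrt{\lambda_{i-1}p_{i-1}}\ge0$. By \eqref{h}, we have $z_i^2=2\lambda_{i-1}\psi_i^2/(1-\xi_i)$. The first sum in \eqref{id} equals
\[ \sum_{i=1}^{n-2}2\lambda_ih_ig_ig_{i+1}-\kappa\sum_{i=1}^{n-1}z_i^2. \]
For $1\le i\le n-2$, monotonicity gives $\lambda_i\le\sqrt{\lambda_{i-1}\lambda_i}$. By \eqref{h} and the inequality of arithmetic and geometric means,
\[ 2\lambda_ih_ig_ig_{i+1}\le\sqrt{1-\xi_i^2}\,z_iz_{i+1}\le\frac{s_{i+1}}{2s_i}(1-\xi_i^2)z_i^2+\frac{s_i}{2s_{i+1}}z_{i+1}^2. \]
Sum over $i$, using $s_0=s_n=0$ and $s_{i-1}+s_{i+1}=2c_ns_i$. The resulting coefficient of $z_i^2$ is $c_n-\kappa-s_{i+1}\xi_i^2/(2s_i)$, as claimed.
\end{proof}

\begin{theorem}\label{main}
Let $\pp(t)$ be the law of a chain with monotone rates. Then the following statements hold for all $t\ge0$.
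\begin{enumerate}[leftmargin=*,nolistsep]
\item If $\kappa(\pp(0))<1$, then
\begin{equation}\label{attract}
C(\pp(t))\le C_n+\max\{C(\pp(0))-C_n,0\}\exp\Bigl(-\sin^2\frac\pi n\int_0^tm(s)\dd s\Bigr).
\end{equation}
\item If $\kappa(\pp(0))\le c_n$, and in particular if $\pp(0)$ is a point mass or is positive and log-concave, then $\kappa(\pp(t))\le c_n$ and
\begin{equation}\label{sharp}
\Var_{\pp(t)}(\ff)\le\frac1{1-\cos(\pi/n)}\sum_{i=1}^{n-1}\frac{p_{i-1}(t)p_i(t)}{p_{i-1}(t)+p_i(t)}(f_i-f_{i-1})^2,\qquad\ff\in\mathbb R^n.
\end{equation}
The constant is attained by the balanced queue in its steady state.
\item If $\kappa(\pp(0))<c_n$, then
\begin{equation}\label{strict}
c_n-\kappa(\pp(t))\ge\min\Bigl\{c_n-\kappa(\pp(0)),\frac1{16}\Bigr\}\e^{-10\,\Theta(t)}>0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\pp(0)$ is positive. Otherwise, choose positive vectors $\qq\to\pp(0)$ with $\kappa(\qq)\to\kappa(\pp(0))$. The corresponding solutions converge to $\pp(t)$, and the bounds pass to the limit by the definition of $\kappa(\pp(t))$. For positive solutions, $\kappa$ is locally absolutely continuous in $t$.

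1. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\frac{2\lambda_{i-1}}{1-\xi_i}+\frac{2\mu_i}{1+\xi_i}\ge\bigl(\sqrt{\lambda_{i-1}}+\sqrt{\mu_i}\bigr)^2\ge m.
\end{equation}
Hence, where $\delta<0$, Lemma~\ref{key} gives $\dot\kappa\le(1-\kappa^2)\delta m$. For $C=1/(1-\kappa)$, this becomes
\[ \dot C\le-(1+\kappa)(1-c_n)m\,(C-C_n)\le-(1-c_n^2)m\,(C-C_n). \]
So $E=\max\{C-C_n,0\}$ satisfies $\dot E\le-(1-c_n^2)mE$ almost everywhere, and \eqref{attract} follows.

2. Combine item~1 with Theorem~\ref{basic}.

3. Suppose that $0\le\delta\le1/16$, and consider the first sum in \eqref{keyineq}. For $i\le n-2$, we have $s_i=2c_ns_{i+1}-s_{i+2}\le2s_{i+1}$. Thus the $i$th term can be positive only if $\xi_i^2<4\delta\le1/4$, and then it is at most $4\lambda_0\delta\psi_i^2$. For $i=n-1$, the last eigenvalue equation and \eqref{S} give
\[ \kappa^2\psi_{n-1}^2=S_{n-2,n-1}^2\psi_{n-2}^2\le\frac{1-\xi_{n-1}}2. \]
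Since $\kappa\ge1/2-1/16$, the last term is at most $\lambda_0\delta/\kappa^2\le6\lambda_0\delta$. The first sum is therefore at most $10\lambda_0\delta$. By symmetry, the second is at most $10\mu_{n-1}\delta$. Hence $\dot\delta\ge-10\,\dot\Theta\,\delta$ whenever $0\le\delta\le1/16$. Applying Gronwall's inequality to $\min\{\delta,1/16\}$ gives \eqref{strict}.
\end{proof}

\begin{remark}[\textbf{Loss of Log-Concavity}]
Start from the empty queue with $\lambda=1$ and $\mu=0$, and stop at time $t=n$. Then $p_i=\e^{-n}n^i/i!$ for $i\le n-2$, while $p_{n-1}\to1/2$ as $n\to\infty$. Hence $\xi_{n-2}\to0$, $\xi_{n-1}\to-1$ and $S_{n-2,n-1}\to1/\sqrt2$. So the law is not log-concave, and the entrywise comparison used in Theorem~\ref{basic} fails. Theorem~\ref{main} shows that such large entries never create an outlier: the spectrum of $2S(\pp(t))$, which is symmetric about $0$, stays between the extreme eigenvalues of $T_{n-1,0,0}$.
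\end{remark}

\begin{remark}[\textbf{Three States}]
For $n=3$, we have $\kappa^2=p_0p_2/((1-p_0)(1-p_2))$. In this case Theorem~\ref{main} says that monotone rates preserve the inequality $p_1\ge3p_0p_2$.
\end{remark}

\section{The Continuous-State Case}\label{sec:cont}
Consider a diffusion on $[0,1]$, reflected at both endpoints, with drift $b(x,t)$ and variance $\sigma(t)^2$. Its density solves
\begin{equation}\label{FP}
\partial_tp=-\partial_xJ,\qquad J=bp-\frac{\sigma^2}2\partial_xp,\qquad J(0,t)=J(1,t)=0.
\end{equation}
We make the following assumptions.
\begin{itemize}[nolistsep,leftmargin=*]
\item The drift is nonincreasing in $x$.
\item A locally finite set of switching times divides $[0,\infty)$ into intervals, on the closure of each of which $b$ and $\sigma>0$ extend smoothly.
\item The initial density is continuous and positive on $[0,1]$.
\end{itemize}
By standard parabolic theory \cite{LSU}, $p$ is continuous and positive on $[0,1]\times[0,\infty)$. It is smooth up to $x=0,1$ except at $t=0$ and at the switching times.

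Let $\gamma_1(t)<\gamma_2(t)<\cdots$ be the nonzero eigenvalues of
\begin{equation}\label{SL}
-(pf')'=\gamma pf,\qquad f'(0)=f'(1)=0,\qquad p=p(\cdot,t),
\end{equation}
where primes denote derivatives in $x$. They are continuous in $t$ by the min-max principle, and $1/\gamma_1(t)$ is the optimal Poincar\'e constant of $p(\cdot,t)$. For the uniform density, $\gamma_k=(k\pi)^2$.

\begin{theorem}\label{cont}
Under the above assumptions, the following statements hold for all $t\ge0$.
\begin{enumerate}[leftmargin=*,nolistsep]
\item $\displaystyle\frac1{\gamma_1(t)}-\frac1{\pi^2}\le\Bigl(\frac1{\gamma_1(0)}-\frac1{\pi^2}\Bigr)\exp\Bigl(-2\pi^2\int_0^t\sigma(s)^2\dd s\Bigr)$.
\item If the inequalities
\begin{equation}\label{maj}
\gamma_1\gamma_2\cdots\gamma_\ell\ge\pi^2(2\pi)^2\cdots(\ell\pi)^2,\qquad\ell=1,2,\ldots,
\end{equation}
hold at time $0$, then they hold at time $t$. They hold at time $0$ if the initial density is smooth and log-concave.
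\end{enumerate}
\end{theorem}
\begin{proof}
Fix a time at which $p$ is smooth. Let $f_k$ be the eigenfunctions, normalized by $\int f_k^2p=1$. Following \cite{PW}, we set
\[ \psi_k=f_k'\sqrt{p/\gamma_k},\qquad V=-\frac{p'}{2p}. \]
The functions $\psi_k$ are orthonormal in $L^2(0,1)$ and vanish at $0$ and $1$. Dividing \eqref{SL} by $p$ and differentiating gives
\begin{equation}\label{schr}
-\psi_k''+(V^2+V')\psi_k=\gamma_k\psi_k.
\end{equation}
Equation \eqref{SL} also gives $(f_k'^2-\gamma_kf_k^2)'=2(pf_k'^2)'/p=2\gamma_k(\psi_k^2)'/p$. The eigenvalues are simple and $J/p=b+\sigma^2V$. First-order perturbation theory and two integrations by parts therefore yield
\[ \dot\gamma_k=\int_0^1(f_k'^2-\gamma_kf_k^2)\,\partial_tp=2\gamma_k\int_0^1(\psi_k^2)'(b+\sigma^2V)=-2\gamma_k\int_0^1(b'+\sigma^2V')\psi_k^2. \]
By \eqref{schr}, $-\int V'\psi_k^2=\int(\psi_k'^2+V^2\psi_k^2)-\gamma_k$. Since $b'\le0$, it follows that $\dot\gamma_k/\gamma_k\ge2\sigma^2(\int\psi_k'^2-\gamma_k)$. Ky Fan's minimum principle for the Dirichlet Laplacian gives $\sum_{k\le\ell}\int\psi_k'^2\ge\sum_{k\le\ell}(k\pi)^2$. Hence
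\begin{equation}\label{phi}
\dot\Phi_\ell\ge2\sigma^2\sum_{k=1}^\ell\bigl((k\pi)^2-\gamma_k\bigr),\qquad\Phi_\ell:=\sum_{k=1}^\ell\log\frac{\gamma_k}{(k\pi)^2}.
\end{equation}

1. For $\ell=1$, inequality \eqref{phi} says that $E=1/\gamma_1-1/\pi^2$ satisfies $\dot E\le-2\pi^2\sigma^2E$. Integrate, using continuity at the switching times.

2. Put $\Phi_0=0$. The inequality $\e^{-x}-1\ge-x$ gives $(k\pi)^2-\gamma_k\ge-\gamma_k(\Phi_k-\Phi_{k-1})$. After summation by parts, \eqref{phi} implies
\[ \dot\Phi_\ell\ge2\sigma^2\Bigl(-\gamma_\ell\Phi_\ell+\sum_{k=1}^{\ell-1}(\gamma_{k+1}-\gamma_k)\Phi_k\Bigr). \]
If $\Phi_1,\ldots,\Phi_{\ell-1}$ are nonnegative at all times, then $\dot\Phi_\ell\ge-2\sigma^2\gamma_\ell\Phi_\ell$, and so $\Phi_\ell$ stays nonnegative as well. Induction on $\ell$ proves the first claim. For a smooth log-concave density we have $V'\ge0$. Then \eqref{schr} shows that $\int\psi'^2\le\gamma_k\int\psi^2$ on the span of $\psi_1,\ldots,\psi_k$, so $\gamma_k\ge(k\pi)^2$ by the min-max principle.
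\end{proof}

\section{Applications}\label{sec:app}
Sections~\ref{sec:merge} and~\ref{sec:reach} concern queues. Sections~\ref{sec:multi} and~\ref{sec:wealth} concern the multidimensional diffusions and the wealth model of \cite{EGJP}, now with time-dependent parameters.

\subsection{Merging of Queuing Models}\label{sec:merge}
For probability vectors $\qq$ and $\pp$ with $\pp$ positive, let $\chi^2(\qq\,|\,\pp)=\sum_iq_i^2/p_i-1$.

\begin{theorem}\label{merge}
Let $\pp(t)$ and $\qq(t)$ be laws evolving with the same monotone rates. Suppose that $\pp(0)$ is positive and $\kappa(\pp(0))\le c_n$. Then, for $0\le s\le t$,
\[ \chi^2(\qq(t)\,|\,\pp(t))\le\chi^2(\qq(s)\,|\,\pp(s))\exp\Bigl(-\Bigl(1-\cos\frac\pi n\Bigr)\int_s^tm(r)\dd r\Bigr). \]
\end{theorem}
\begin{proof}
Let $f_i=q_i/p_i$, so that $\chi^2=\Var_\pp(\ff)$. From \eqref{ode},
\begin{equation}\label{chi}
\frac{\dd\chi^2}{\dd t}=\sum_i(2f_i\dot q_i-f_i^2\dot p_i)=-\sum_{i=1}^{n-1}(\lambda_{i-1}p_{i-1}+\mu_ip_i)(f_i-f_{i-1})^2.
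\end{equation}
By \eqref{h} and \eqref{CS}, we have $\lambda_{i-1}p_{i-1}+\mu_ip_i\ge mh_i$. Now apply \eqref{sharp}.
\end{proof}

Equality holds for constant rates $\lambda=\mu$, with $\pp=\uu$ and with $\qq(0)-\uu$ an eigenvector for $\nu_1$. In the theorem, the drift may change sign arbitrarily often, and $\pp(t)$ need not stay comparable to any fixed distribution.

\subsection{Reaching a Steady State}\label{sec:reach}
With constant rates, a steady state is approached at the exponential rate $|\nu_1|$. We now regard the rates as controls and ask how much faster one can go. The assumption $\kappa(\pp(0))<c_n$ used below holds for every point mass and for every steady state $\pp_{\lambda,\mu}$ with $\lambda\ne\mu$.

\begin{theorem}\label{reach}
The unbalanced steady states and the balanced one behave differently.
\begin{enumerate}[leftmargin=*,nolistsep]
\item Let $\lambda,\mu>0$ and $\lambda\ne\mu$. For every $\pp(0)$, there are a finite time $T$ and positive state-independent rates with $\lambda(t)+\mu(t)=\lambda+\mu$ such that $\pp(T)=\pp_{\lambda,\mu}$.
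\item If $\kappa(\pp(0))<c_n$, then $\pp(t)\ne\uu$ for all monotone rates and all $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Use the rates $\lambda+v(t)$ and $\mu-v(t)$. The linearization at $\pp=\pp_{\lambda,\mu}$, $v=0$ is
\[ \dot\qq=Q_{n,\lambda,\mu}^\top\qq+v\,\mathbf w,\qquad\mathbf w=Q_{n,1,-1}^\top\pp_{\lambda,\mu}, \]
on the space of vectors with zero sum. On this space the eigenvalues \eqref{nu} are simple. The linear system is therefore controllable if $\mathbf w^\top\ff\ne0$ for the eigenvector $\ff$ of $Q_{n,\lambda,\mu}$ associated with each $\nu_k$.

Let $\tau=\sqrt{\lambda/\mu}$ and $\theta=k\pi/n$. The differences $g_i=f_i-f_{i-1}$ solve
\[ \lambda g_{i+1}-(\lambda+\mu)g_i+\mu g_{i-1}=\nu_kg_i,\qquad g_0=g_n=0, \]
so we may take $g_i=\tau^{-i}\sin(i\theta)$. Then $\mathbf w^\top\ff=\sum_{i=1}^{n-1}(p_{i-1}+p_i)g_i$ is a positive multiple of
\[ \sum_{i=1}^{n-1}\tau^i\sin(i\theta)=\frac{\tau\sin\theta\,\bigl(1-(-1)^k\tau^n\bigr)}{1-2\tau\cos\theta+\tau^2}, \]
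which is nonzero because $\tau\ne1$.

We now use the linear test \cite[Theorem~3.8]{Coron}: a smooth control system whose linearization at an equilibrium is controllable is locally controllable there, with arbitrarily small bounded controls. Thus all probability vectors in a neighborhood of $\pp_{\lambda,\mu}$ can be steered to $\pp_{\lambda,\mu}$ with $|v|<\min\{\lambda,\mu\}$. The choice $v=0$ brings every initial law into this neighborhood in finite time.

2. This follows from \eqref{strict}, since $\kappa(\uu)=c_n$.
\end{proof}

\begin{theorem}\label{speed}
Suppose that $\kappa(\pp(0))<c_n$.
\begin{enumerate}[leftmargin=*,nolistsep]
\item For all monotone rates such that $\pp(t)\to\uu$, we have $\Theta(t)\to\infty$ and
\[ \liminf_{t\to\infty}\frac{\log\|\pp(t)-\uu\|_2}{\Theta(t)}\ge-2\sin^2\frac\pi n. \]
\item Equality is attained by piecewise constant, state-independent rates with $\lambda(t)+\mu(t)=1$ that switch at most once.
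\end{enumerate}
\end{theorem}
\begin{proof}
1. By \eqref{strict}, $\delta(t)=c_n-\kappa(\pp(t))$ is positive. It tends to $0$, so \eqref{strict} also forces $\Theta(t)\to\infty$. For large $t$, the vector $\pp(t)$ is positive, and $\xi_i\to0$, $\kappa\to c_n$. Given $\eta>0$, Lemma~\ref{key} then yields
\[ \dot\delta\ge-\Bigl(2\sin^2\frac\pi n+\eta\Bigr)\dot\Theta\,\delta \]
for almost all large $t$. Finally, $\delta=O(\|\pp-\uu\|_2)$ because $\kappa$ is smooth at $\uu$.

2. The symmetric matrix $Q_{n,1/2,1/2}$ has the eigenvector $f_i=\cos((2i+1)\pi/(2n))$ for $\nu_1$, and $f_0>0>f_{n-1}$. The rates $(\lambda,\mu)=(1,0)$ drive the law towards the point mass at $n-1$, and the rates $(0,1)$ drive it towards the point mass at $0$. One of these two choices therefore gives $\pp(t_0)^\top\ff=0$ at some time $t_0\ge0$. From then on, use $\lambda=\mu=1/2$. We obtain $\Theta(t)=t$ and $\|\pp(t)-\uu\|_2=O(\e^{\nu_2t})$, where $\nu_2=-2\sin^2(\pi/n)$ by \eqref{nu}.
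\end{proof}

\begin{remark}[\textbf{Third Eigenvalue}]
For the initial laws of Theorem~\ref{speed}, the optimal rate of approach to $\uu$ is given by the third eigenvalue $\nu_2$ of the balanced queue. A policy can improve on $|\nu_1|$ by the factor $\nu_2/\nu_1=2(1+c_n)<4$, and by no more. When a linearization is not controllable, as happens here for $\tau=1$, quadratic terms are known to be able to obstruct local controllability in small time \cite{BM,Marbach}. The obstruction found here holds for all times and for controls of any size.
\end{remark}

\subsection{Multidimensional Diffusion Processes}\label{sec:multi}
As in \cite[Section~6.4]{EGJP}, consider $d$ independent reflected diffusions. The $r$th one is discretized by upwind differences on $n_r\ge3$ nodes with step $\Delta_r$. We allow a variance $\sigma_r(t)^2$ and a drift $b_r(x_r,t)$ that is nonincreasing in $x_r$, both measurable and locally bounded in $t$. In direction $r$, the upward and downward rates are
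\[ \frac{\sigma_r^2}{2\Delta_r^2}+\frac{\max\{b_r,0\}}{\Delta_r},\qquad\frac{\sigma_r^2}{2\Delta_r^2}+\frac{\max\{-b_r,0\}}{\Delta_r}. \]
They are monotone, and the corresponding function $m$ satisfies $m_r\ge2\sigma_r^2/\Delta_r^2$.

\begin{theorem}\label{multi}
Let the chain $\XX(t)$ have law $\pp(t)$, where $\pp(0)=\bigotimes_r\pp_r(0)$ and each $\pp_r(0)$ is positive with $\kappa(\pp_r(0))\le c_{n_r}$.
\begin{enumerate}[leftmargin=*,nolistsep]
\item If $W$ changes by at most $L_r\Delta_r$ between neighboring nodes in direction $r$, then
\[ \Var[W(\XX(t))]\le\sum_{r=1}^d\frac{L_r^2\Delta_r^2}{4\sin^2(\pi/(2n_r))}. \]
\item Every law $\qq(t)$ evolving with the same rates, whether or not it is a product, satisfies
\[ \chi^2(\qq(t)\,|\,\pp(t))\le\chi^2(\qq(0)\,|\,\pp(0))\exp\Bigl(-\int_0^t\min_r\frac{2\sigma_r(s)^2(1-c_{n_r})}{\Delta_r^2}\,\dd s\Bigr). \]
\end{enumerate}
\end{theorem}
\begin{proof}
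The law $\pp(t)$ remains a product. The Efron--Stein inequality therefore gives $\Var[W]\le\sum_r\mathbb E\,\Var_r[W]$, where $\Var_r$ is the variance in the $r$th variable alone.

1. Apply \eqref{sharp} in each variable, and use $\sum_ih_i\le\frac14\sum_i(p_{i-1}+p_i)\le\frac12$.

2. The derivative of $\chi^2$ is a sum over $r$ of terms of the form \eqref{chi}, each averaged over the other variables. With $f=q/p$, the $r$th term is at most $-m_r(1-c_{n_r})\mathbb E\,\Var_r[f]$. Apply the Efron--Stein inequality to $f$.
\end{proof}

Neither bound depends on the drifts.

\subsection{Dynamics of Wealth Inequality}\label{sec:wealth}
In \cite[Section~6.5]{EGJP}, a portfolio $\XX(t)\in[0,1]^d$ consists of independent reflected diffusions, and $W(\XX(t))$ is the wealth of an individual. The speed of the transition between steady states is a central issue in such models \cite{GLLM}. Suppose that asset $r$ starts in the steady state for a constant drift $\bar b_r$ and variance $\bar\sigma_r^2$. Its initial density is then proportional to $\e^{2a_rx}$, where $a_r=\bar b_r/\bar\sigma_r^2$. Afterwards, let its drift and variance follow any policy that satisfies the assumptions of Section~\ref{sec:cont}. A drift that decreases in $x$ can represent a tax on holdings.

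\begin{theorem}\label{wealth}
For every such policy and every $t\ge0$, the following statements hold.
\begin{enumerate}[leftmargin=*,nolistsep]
\item $\Var[W(\XX(t))]\le\pi^{-2}\,\mathbb E\|\nabla W(\XX(t))\|_2^2$ for all $W\in C^1([0,1]^d)$. The constant is optimal for every $d$.
\item The density $p_r$ of asset $r$ satisfies
\[ \|p_r(\cdot,t)-1\|_\infty\ge\frac{a_r^2}{2(\pi^2+a_r^2)}\exp\Bigl(-2\pi^2\int_0^t\sigma_r(s)^2\dd s\Bigr). \]
If $a_r\ne0$ and $\sigma_r$ is constant, some policy attains the exponential rate $2\pi^2\sigma_r^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
At time $0$ we have $V=-a_r$, so $\gamma_1(0)\ge\pi^2+a_r^2$ by \eqref{schr}.

1. Theorem~\ref{cont} gives $\gamma_1(t)\ge\pi^2$ for each asset, and the Efron--Stein inequality gives the claim. Equality holds for the uniform law and $W=\cos(\pi x_1)$.

2. Let $\eta=\|p_r(\cdot,t)-1\|_\infty$. We may assume $\eta<1$. Comparing Rayleigh quotients gives $\gamma_1(t)\le\pi^2(1+\eta)/(1-\eta)$, and hence $1-\pi^2/\gamma_1(t)\le2\eta$. The bound now follows from item~1 of Theorem~\ref{cont}.

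To attain the rate, apply a constant drift of sign opposite to $a_r$ until $\int_0^1p_r\cos(\pi x)\dd x$ vanishes. This happens in finite time, because the integral has opposite signs in the initial steady state and in the steady state of the new drift. Then set the drift to zero. The cosine expansion of $p_r-1$ now starts with $\cos(2\pi x)$, which decays at rate $2\pi^2\sigma_r^2$.
\end{proof}

For example, take the values $\bar b_r=0.01$ and $\sigma_r^2=\bar\sigma_r^2=0.0025$ used for illustration in \cite{EGJP}. Simply removing the drift gives convergence to the uniform density at rate $\pi^2\sigma_r^2/2\approx0.0123$. Reversing the drift for the right length of time first raises the rate to about $0.0493$. Every admissible drift policy leaves a distance of at least $0.3\,\e^{-0.05t}$.

\section{Conclusions and Perspectives}\label{sec:conc}
We have shown that the extremal role of the balanced queue among the matrices diagonalized in \cite{EGJP} persists out of equilibrium. For rates that are monotone in the state and arbitrary in time:
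\begin{itemize}[nolistsep,leftmargin=*]
\item the bound $\kappa(\pp)\le\cos(\pi/n)$ is preserved, and so is its strict form;
\item every unbalanced steady state can be reached in finite time;
\item from an initial law with $\kappa(\pp(0))<\cos(\pi/n)$, the balanced steady state cannot be reached in finite time, and the optimal rate of approach is given by the third eigenvalue.
\end{itemize}
For reflected diffusions with nonincreasing drift and piecewise smooth coefficients, the bound extends to products of eigenvalues. The following questions remain open.
\begin{enumerate}[leftmargin=*,nolistsep]
\item Does \eqref{maj} have an analogue for the positive eigenvalues of $S(\pp(t))$? The proof of Lemma~\ref{key} uses the positivity of the leading eigenvector.
\item Does Theorem~\ref{main} hold in discrete time for sufficiently lazy random walks? Our proofs are infinitesimal in time. They also rely on \eqref{mono}, so they do not settle \cite[Problem~4.2]{SZ}.
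\item If an M/M/1/$K$ queue with time-dependent rates starts empty, is its variance always at most $(n^2-1)/12$, the variance of $\uu$? Inequality \eqref{sharp} gives the bound $1/(4\sin^2(\pi/(2n)))\sim n^2/\pi^2$.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{Barker} A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton--electron plasma. Aust. J. Phys. 18 (1965) 119--133.

\bibitem{BM} K. Beauchard, F. Marbach. Quadratic obstructions to small-time local controllability for scalar-input systems. J. Differential Equations 264 (2018) 3704--3774.

\bibitem{CMS} P. Caputo, F. M\"unch, J. Salez. Entropy and curvature: beyond the Peres--Tetali conjecture. arXiv:2401.17148.

\bibitem{CJ} D. Chafa\"i, A. Joulin. Intertwining and commutation relations for birth--death processes. Bernoulli 19 (2013) 1855--1879.

\bibitem{Coron} J.-M. Coron. Control and Nonlinearity. American Mathematical Society, Providence (2007).

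\bibitem{DLM} P. Del Moral, M. Ledoux, L. Miclo. On contraction properties of Markov kernels. Probab. Theory Related Fields 126 (2003) 395--420.

\bibitem{EGJP} S.-E. Ekstr\"om, C. Garoni, A. Jozefiak, J. Perla. Eigenvalues and eigenvectors of tau matrices with applications to Markov processes and economics. arXiv:2008.10554.

\bibitem{GLLM} X. Gabaix, J.-M. Lasry, P.-L. Lions, B. Moll. The dynamics of inequality. Econometrica 84 (2016) 2071--2111.

\bibitem{KP} B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva. Linear and Quasi-linear Equations of Parabolic Type. American Mathematical Society, Providence (1968).

\bibitem{Marbach} F. Marbach. An obstruction to small-time local null controllability for a viscous Burgers' equation. Ann. Sci. \'Ec. Norm. Sup\'er. 51 (2018) 1129--1177.

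\bibitem{Moumeni} N. Moumeni. Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities. arXiv:2404.11432.

\bibitem{PW} L. E. Payne, H. F. Weinberger. An optimal Poincar\'e inequality for convex domains. Arch. Rational Mech. Anal. 5 (1960) 286--292.

\bibitem{SZ} L. Saloff-Coste, J. Z\'u\~niga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296.

\bibitem{Zeifman} A. Zeifman, S. Leorato, E. Orsingher, Ya. Satin, G. Shilova. Some universal limits for nonhomogeneous birth and death processes. Queueing Syst. 52 (2006) 139--151.

\end{thebibliography}

\end{document}
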